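# SHARP ITERATION BOUNDS FOR HYBRID SUBGRADIENT EXTRAGRADIENT ALGORITHMS FOR VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS IN $L_p$, $1<p\le 2$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An algorithm of Minjibir, Osisiogu and Nnyaba approximates a solution of a monotone Lipschitz variational inequality which is also a fixed point of a relatively nonexpansive map. Its half-spaces contain a correction term with a coefficient $c$, which is here allowed to range from $0$ to the value they use. In infinite-dimensional $L_p$, $1<p\le2$, $q=p/(p-1)$, the worst-case number of iterations needed to reach residual $\varepsilon$ is shown to have exact order $1/(c\varepsilon^q+\varepsilon^{q^2})$, for constant parameters and with the starting point and a solution in the unit ball. Thus the algorithm has exponent $q$, and deleting the term squares the exponent. The hybrid method of Nadezhkina and Takahashi with constant parameters is shown to have exact order $\varepsilon^{-4}$ in infinite-dimensional Hilbert space, even for an inverse strongly monotone operator and an orthogonal projection.

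Keywords: Subgradient extragradient algorithm, hybrid method, relatively nonexpansive map, iteration complexity, lower bound.

## 1. INTRODUCTION

Let $E$ be a real Banach space and let $C\subset E$ be nonempty, closed and convex. An operator $A:C\to E^*$ is

- *monotone* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in C$;
- *$L$-Lipschitz* if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in C$;
- *$\frac1L$-inverse strongly monotone* if $\|Ax-Ay\|^2\le L\langle x-y,Ax-Ay\rangle$ for all $x,y\in C$.

The last property implies the first two. We write $VI(C,A)$ for the set of $u\in C$ satisfying

$$\langle v-u,Au\rangle\ge0\quad\forall\, v\in C,\tag{1}$$

and $F(U)$ for the fixed point set of a map $U$. Our subject is the cost of approximating a point of $\Omega:=F(U)\cap VI(C,A)$.

In a Hilbert space, with $U$ nonexpansive, Nadezhkina and Takahashi [15] combined the extragradient step of Korpelevich [11] with a projection of the starting point. With constant parameters their strongly convergent algorithm reads

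$$\begin{cases}y_n=P_C(x_n-\mu Ax_n),\quad z_n=P_C(x_n-\mu Ay_n),\\ w_n=(1-\alpha)x_n+\alpha Uz_n,\\ D_n=\{v\in C:\|v-w_n\|\le\|v-x_n\|,\ \langle v-x_n,x_n-x_0\rangle\ge0\},\\ x_{n+1}=P_{D_n}x_0.\end{cases}\tag{2}$$

Censor, Gibali and Reich [5] showed that the second projection of an extragradient step can be made onto a half-space $T_n$. Banach space versions of this step appear in [4, 6]. Minjibir, Osisiogu and Nnyaba [14] joined it to a shrinking projection step (cf. [21]). In the notation of Section 2, their algorithm starts from $x_0\in C_0=C$ and sets

$$\begin{cases}y_n=\Pi_CJ^{-1}(Jx_n-\mu Ax_n),\quad z_n=\Pi_{T_n}J^{-1}(Jx_n-\mu Ay_n),\\ w_n=J^{-1}((1-\alpha)Jx_n+\alpha JUz_n),\\ C_{n+1}=\{v\in C_n:\phi(v,w_n)\le\phi(v,x_n)-\alpha c(\phi(z_n,y_n)+\phi(y_n,x_n))\},\\ x_{n+1}=\Pi_{C_{n+1}}x_0.\end{cases}\tag{3}$$

They proved strong convergence for relatively nonexpansive $U$ in 2-uniformly convex, uniformly smooth spaces, using the value $c=c_*:=1-\mu L/c_1$. The term containing $c$ has no counterpart in (2), and it is omitted again in [14, Theorem 2]. Half-spaces with additional terms had been used by Malitsky and Semenov [12] for another purpose, namely to save an evaluation of $A$.

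These convergence theorems give no rates. For hybrid methods in Hilbert space it is classical that the squared step lengths are summable (see [3, 12]). Pang [18] obtained rates for Haugazeau's algorithm in Euclidean space under linear regularity, together with examples of slow convergence. To our knowledge, the worst-case complexity of (2) and (3) has not been determined.

We determine it for the two usual residuals of (1),

$$r_n=\operatorname{dist}\big(0,Ay_n+N_C(y_n)\big),\qquad \rho_n=\|x_n-y_n\|,\tag{4}$$

where $N_C$ is the normal cone. Let $E$ be an infinite-dimensional $L_p$ space, $1<p\le2$, let $q=p/(p-1)$, and let $x_0$ and some point of $\Omega$ lie in the unit ball. The worst-case numbers of iterations needed to reach $r_n\le\varepsilon$ and $\rho_n\le\varepsilon$ then have exact orders

$$\frac1{c\varepsilon^q+\varepsilon^{q^2}}\qquad\text{and}\qquad\frac1{c\varepsilon^2+\varepsilon^{2q}},$$

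uniformly in $c\in[0,c_*]$ (Corollary 1). This holds whether all half-spaces are kept, as in (3), or only two, as in (2). For (3) with $c=0$, we also construct one problem in $\ell_p$ on which every $r_n$ is at least of order $n^{-1/q^2}/\log n$ (Theorem 3). Finally, in infinite-dimensional Hilbert space, (2) can need order $\varepsilon^{-4}$ iterations even when $A$ is inverse strongly monotone and $U$ is an orthogonal projection (Theorem 4).

The exponent is squared because $U$ can almost undo the extragradient step. A step with residual $\varepsilon$ may bring the iterate closer to a solution by only $\varepsilon^q$, and $U$ may then leave $Jw_n$ within about $\varepsilon^q$ of $Jx_n$. When $c=0$, the next projection may gain only the $q$-th power of this amount. Our examples incur both losses at the same time, over the whole length of a run. The device of using a new coordinate at each step is familiar from Nemirovsky and Yudin [17].

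## 2. PRELIMINARY

Throughout, $E$ is a 2-uniformly convex and uniformly smooth real Banach space. Its normalized duality map $J:E\to E^*$ is bijective and uniformly continuous on bounded sets, and $J^{-1}$ is the gradient of $\frac12\|\cdot\|^2$ on $E^*$. Put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$

The function $f\mapsto\phi(x,J^{-1}f)$ is convex, $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and

$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{5}$$

There is $c_1\in(0,1]$ such that (see [16])

$$\phi(x,y)\ge c_1\|x-y\|^2\quad\forall\,x,y\in E.\tag{6}$$

Adding (6) for $(x,y)$ and $(y,x)$ shows that $J^{-1}$ is $1/c_1$-Lipschitz. We fix

$$L>0,\qquad 0<\mu<c_1/L,\qquad 0<\alpha\le1,\qquad c_*=1-\mu L/c_1,\qquad 2\le q<\infty.$$

The letters $K,\kappa,\varepsilon_0$ denote positive constants depending only on $E$ and these numbers. They may change from one occurrence to the next.

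A map $U:E\to E$ is *relatively nonexpansive* [13] if $F(U)\ne\emptyset$, if $\phi(u,Ux)\le\phi(u,x)$ for $u\in F(U)$ and $x\in E$, and if $v_k\rightharpoonup v$ and $\|v_k-Uv_k\|\to0$ imply $v\in F(U)$.

The space $E^*$ is *$q$-uniformly convex* if, for some $a>0$, all unit vectors $f,g\in E^*$ satisfy $2-\|f+g\|\ge a\|f-g\|^q$. The space $\ell_q$ is *finitely representable* in $E^*$ if every $\ell_q^m$ embeds linearly in $E^*$ with distortion arbitrarily close to $1$.

For a nonempty closed convex set $D$, the *generalized projection* $\Pi_Dx$ is the minimizer of $\phi(\cdot,x)$ on $D$.

**Lemma 1** (Alber [1], Kamimura and Takahashi [9]). *A point $y\in D$ equals $\Pi_Dx$ if and only if $\langle v-y,Jy-Jx\rangle\ge0$ for all $v\in D$. In that case $\phi(v,y)+\phi(y,x)\le\phi(v,x)$ for all $v\in D$.*

**Lemma 2** (Rockafellar [19, Theorem 25.7]). *If differentiable convex functions on $\mathbb R^m$ converge pointwise to a differentiable convex function, then their gradients converge to its gradient uniformly on bounded sets.*

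**Lemma 3** (Kirszbraun [10]). *A nonexpansive map from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.*

The next two lemmas are also known. We include their short proofs.

**Lemma 4** (see [14, inequality (20)]). *Let $A:C\to E^*$ be monotone and $L$-Lipschitz, and let $x\in C$. Put*

$$y=\Pi_CJ^{-1}(Jx-\mu Ax),\quad T=\{v:\langle v-y,Jx-\mu Ax-Jy\rangle\le0\},\quad z=\Pi_TJ^{-1}(Jx-\mu Ay).$$

*Then $\phi(u,z)\le\phi(u,x)-c_*(\phi(z,y)+\phi(y,x))$ for all $u\in VI(C,A)$. The same holds with $\Pi_C$ in place of $\Pi_T$.*

*Proof.* In both cases $u,z\in T$. Lemma 1 and $\langle y-u,Ay\rangle\ge0$ give

$$\phi(u,z)\le\phi(u,x)-\phi(z,x)+2\mu\langle y-z,Ay\rangle.$$

By (5) and $z\in T$, the right side is at most

$$\phi(u,x)-\phi(z,y)-\phi(y,x)+2\mu\langle z-y,Ax-Ay\rangle.$$

The last term is at most $\mu L(\|z-y\|^2+\|y-x\|^2)$. Now apply (6). □

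**Lemma 5.** *If $E^*$ is $q$-uniformly convex, then for each $R>0$ there is $K_R$ such that $\|Jx-Jy\|^q\le K_R\,\phi(x,y)$ whenever $\|x\|,\|y\|\le R$.*

*Proof.* We may assume $x,y\neq0$. Put $f=Jx/\|x\|$ and $g=Jy/\|y\|$. Then

$$\phi(x,y)=(\|x\|-\|y\|)^2+2\|x\|\|y\|\Big(2-\big\langle \tfrac{x}{\|x\|},f+g\big\rangle\Big)\ge(\|x\|-\|y\|)^2+2a\|x\|\|y\|\|f-g\|^q.$$

Compare this with the $q$-th power of

$$\|Jx-Jy\|\le\big|\|x\|-\|y\|\big|+\min\{\|x\|,\|y\|\}\|f-g\|.\qquad\square$$

The remaining lemmas supply the operator, the fixed point map and the half-spaces of our examples.

**Lemma 6.** *Let $Ax=B(x-u)$, where $B:E\to E^*$ is linear, $\|B\|\le L/2$ and $\langle v,Bv\rangle=0$ for all $v$. Define $y,z$ by $Jy=Jx-\mu Ax$ and $Jz=Jx-\mu Ay$. Then $x\mapsto z$ is continuous and one-to-one, and*

$$\phi(u,x)-\phi(u,z)\le2\langle x-y,Jx-Jy\rangle.$$

*Proof.* The map $\Phi=\mu AJ^{-1}$ is $\frac12$-Lipschitz. With $f=Jx$ we have $Jz=f-\Phi(f-\Phi f)$, and the subtracted map is $\frac34$-Lipschitz. This proves the first assertion. By (5) and skew-symmetry,

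$$\phi(u,x)-\phi(u,z)\le2\mu\langle x-u,Ay\rangle=-2\mu\langle y-u,Ax\rangle=2\mu\langle x-y,Ax\rangle.\qquad\square$$

**Lemma 7.** *Let $u\in E$, and let $\{z_n\}$ be a sequence of distinct points which is finite or converges to $u$. Suppose that points $u_n$ satisfy $\phi(u,u_n)<\phi(u,z_n)$. Then there is a continuous relatively nonexpansive $U:E\to E$ with $F(U)=\{u\}$ and $Uz_n=u_n$ for all $n$.*

*Proof.* Each $z_n$ differs from $u$ and is isolated among the others. Choose pairwise disjoint closed balls $B_n$ about $z_n$, of radius at most $\|z_n-u\|/2$, and numbers $\gamma_n>0$ with $\phi(u,x)\ge\phi(u,u_n)+\gamma_n$ on $B_n$. Take continuous $\psi_n:E\to[0,1]$ vanishing off $B_n$, with $\psi_n(z_n)=1$, and set

$$Ux=J^{-1}\Big(Ju+\sum_n\psi_n(x)(Ju_n-Ju)\Big).$$

By convexity, $\phi(u,Ux)\le\phi(u,x)-\gamma_n$ on $B_n$. Off the balls, $Ux=u$. Hence $F(U)=\{u\}$ and $\phi(u,Ux)\le\phi(u,x)$ everywhere. This and (6) give continuity at $u$. Elsewhere the sum is locally finite.

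If $\{v_k\}$ is bounded and $\|v_k-Uv_k\|\to0$, then $\phi(u,v_k)-\phi(u,Uv_k)\to0$. So each $B_n$ contains $v_k$ for only finitely many $k$. It follows that $v_k\to u$. □

Suppose now that $W$ is a subspace of $E^*$ identified isometrically with $\ell_q$ or $\ell_q^m$. Differentiating the norm gives

$$\langle J^{-1}f,g\rangle=\|f\|^{2-q}\sum_i|f(i)|^{q-1}\operatorname{sgn}f(i)\;g(i)\qquad(f,g\in W,\ f\ne0).\tag{7}$$

A *block of length $N$ and size $R>0$* consists of distinct unit coordinate vectors $e_1,\dots,e_N$ of $W$, with the numbers $\beta=N^{-1/q}$, $b_1=R$, $b_2=\dots=b_N=R\beta$ and the vectors

$$\xi_i=\sum_{j\le i}b_je_j\quad(0\le i\le N),\qquad g_i=\xi_{i+1}-\Big(1-\frac\beta2\Big)\xi_i\quad(0\le i<N).\tag{8}$$

By induction, $\xi_i$ is a nonnegative combination of $g_0,\dots,g_{i-1}$. Put $M=4(3/\alpha)^{q-1}$.

**Lemma 8.** *Let $0\le i<N$. Let $f\in W$, $\|f\|\ge1$, have coordinates $0$ at $e_1,\dots,e_i$ and $-b_{i+1}$ at $e_{i+1}$. Let $u\in E$ satisfy $\langle u,e_1\rangle=MR^{q-1}$ and $\langle u,e_j\rangle=0$ for $2\le j\le N$. Then*

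*(i) $\|f+g_i\|^q\le\|f\|^q-R^q/(2N)$ and $\|f+3g_i\|>\|f\|$;*

*(ii) $\phi(u,J^{-1}f)-\phi(u,J^{-1}(f+tg_i))\ge R^q\beta$ for $1\le t\le3/\alpha$.*

*Proof.* Write $b=b_{i+1}$, so that $R\beta\le b\le R$ and $g_i=be_{i+1}+\frac\beta2\xi_i$. We have

$$\|f+tg_i\|^q-\|f\|^q=(t\beta/2)^q\|\xi_i\|^q+b^q(|1-t|^q-1).$$

Since $\|\xi_i\|^q\le2R^q$, the first term lies between $0$ and $t^qb^q/2$. This gives (i).

For $t\ge1$ the displayed difference is at most $2t^qb^q$. As $s^q-s^2$ is nondecreasing for $s\ge1$, also $\|f+tg_i\|^2-\|f\|^2\le2t^qb^q$. Moreover $\langle u,g_i\rangle\ge MR^{q-1}b/2$. The left side of (ii) is therefore at least $tbR^{q-1}(M-2t^{q-1})\ge R^q\beta$. □

## 3. MAIN RESULT

A *problem* consists of a closed convex set $C$, a point $x_0\in C$, a monotone $L$-Lipschitz operator $A:C\to E^*$ and a relatively nonexpansive map $U:E\to E$, with $\Omega\ne\emptyset$. It is *normalized* if $x_0$ and some point of $\Omega$ have norm at most $1$. For $0\le c\le c_*$ we study the algorithm

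$$\begin{cases}y_n=\Pi_CJ^{-1}(Jx_n-\mu Ax_n),\\ z_n=\Pi_{T_n}J^{-1}(Jx_n-\mu Ay_n),\\ w_n=J^{-1}((1-\alpha)Jx_n+\alpha JUz_n),\\ H_n=\{v\in E:\phi(v,w_n)\le\phi(v,x_n)-\alpha c\,d_n\},\\ x_{n+1}=\Pi_{D_n}x_0,\end{cases}\tag{9}$$

where $T_n=\{v:\langle v-y_n,Jx_n-\mu Ax_n-Jy_n\rangle\le0\}$ and $d_n=\phi(z_n,y_n)+\phi(y_n,x_n)$. With $Q_n=\{v:\langle v-x_n,Jx_n-Jx_0\rangle\ge0\}$, we consider two choices of $D_n$:

- the *shrinking form* $D_n=C\cap H_0\cap\dots\cap H_n$, which is (3);
- the *CQ form* $D_n=C\cap H_n\cap Q_n$.

**Remark 1.** (a) *The algorithm is well defined.* Lemma 4 and convexity give

$$\phi(u,w_n)\le\phi(u,x_n)-\alpha c_*d_n\qquad(u\in\Omega).\tag{10}$$

Hence the closed convex set $H_n$ contains $\Omega$. By induction and Lemma 1, $\Omega\subset D_n\subset Q_n$ in both forms.

(b) *Scaling.* For $\lambda>0$, the problem with data $\lambda C$, $\lambda x_0$, $\lambda A(\cdot/\lambda)$, $\lambda U(\cdot/\lambda)$ has all iterates and residuals multiplied by $\lambda$.

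(c) *Recognizing a run.* Let $C=E$, so that $T_n=E$ and $r_n=\|Ay_n\|$. Given points $x_0,\dots,x_N$, form $H_n$ and $Q_n$ from them and put $\xi_n=Jx_n-Jx_0$. Suppose that for each $n<N$ there are $g_n\in E^*$ and $\lambda,\lambda'\ge0$ such that

$$\begin{gathered}H_n=\{v:\langle v-x_{n+1},g_n\rangle\ge0\},\qquad x_j\in H_n\ \ (n<j\le N),\\ \xi_{n+1}=\lambda g_n+\lambda'\xi_n,\qquad \lambda'\langle x_{n+1}-x_n,\xi_n\rangle=0.\end{gathered}\tag{11}$$

Then $H_n\cap Q_n\subset Q_{n+1}$. Since $Q_0=E$, induction gives

$$x_{n+1}\in H_0\cap\dots\cap H_n\subset H_n\cap Q_n\subset Q_{n+1}.$$

By Lemma 1, $x_0,\dots,x_N$ are the iterates of both forms.

We begin with the upper bounds.

**Theorem 1.** *Let $E^*$ be $q$-uniformly convex. For every normalized problem, every $c\in[0,c_*]$ and either form of (9),*

$$\sum_{n\ge0}\big(c\,r_n^q+r_n^{q^2}\big)\le K,\qquad\sum_{n\ge0}\big(c\,\rho_n^2+\rho_n^{2q}\big)\le K.$$

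*The first bound also holds with $r_n+\|Jz_n-JUz_n\|$ in place of $r_n$.*

*Proof.* Take $u\in\Omega$ with $\|u\|\le1$, and put $a_n=\phi(x_{n+1},x_n)$. Since $u,x_{n+1}\in Q_n$, identity (5) gives

$$\phi(u,x_n)+\phi(x_n,x_0)\le\phi(u,x_0)\le4,\qquad a_n\le\phi(x_{n+1},x_0)-\phi(x_n,x_0).$$

Thus $\sum a_n\le4$. By Lemma 4 and (10), the points $x_n,y_n,z_n,w_n$ have norm at most $K$.

As $x_{n+1}\in H_n$, we have $\phi(x_{n+1},w_n)+\alpha cd_n\le a_n$. Lemma 5 therefore gives $\|Jx_n-Jw_n\|\le Ka_n^{1/q}$. By (10),

$$\alpha c_*d_n\le\phi(u,x_n)-\phi(u,w_n)\le(2\|u\|+\|x_n\|+\|w_n\|)\|Jx_n-Jw_n\|.$$

Consequently

$$c\,d_n+d_n^q\le Ka_n.\tag{12}$$

By (6), $\rho_n^2\le d_n/c_1$. Since $(Jx_n-Jy_n)/\mu-Ax_n\in N_C(y_n)$,

$$r_n\le L\|x_n-y_n\|+\mu^{-1}\|Jx_n-Jy_n\|\le2\mu^{-1}\|Jx_n-Jy_n\|\le Kd_n^{1/q}.$$

Finally, $\|Jz_n-JUz_n\|\le\|Jz_n-Jx_n\|+\alpha^{-1}\|Jx_n-Jw_n\|\le K(d_n+a_n)^{1/q}$. Summing (12) proves all the assertions. □

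The main theorem gives matching lower bounds.

**Theorem 2.** *Let $\ell_q$ be finitely representable in $E^*$. There are $\kappa,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $0\le c\le c_*$.*

*(a) For some normalized problem, both forms of (9) give $r_n>\varepsilon$ for all $n\le\kappa/(c\varepsilon^q+\varepsilon^{q^2})$.*

*(b) For some normalized problem, both forms of (9) give $\rho_n>\varepsilon$ for all $n\le\kappa/(c\varepsilon^2+\varepsilon^{2q})$.*

*In these problems $C=E$, the map $U$ is continuous, and $A$ is affine with a skew-symmetric linear part of rank two.*

*Proof.* Put $s=q$ in case (a) and $s=2$ in case (b). Let $\omega>0$ be small and let $N\ge2$ be an integer, to be chosen in Step 2. No constant below depends on $\omega$, $N$ or $c$. In Steps 1–3 we assume that $E^*$ contains $W=\ell_q^{N+3}$ isometrically.

**Step 1:** We define the iterates and the operator.

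Denote the coordinate vectors of $W$ by $e_1,\dots,e_N,h_1,h_2,h_3$. Let $e_1,\dots,e_N$ form a block of size $1$. Put

$$f_0=h_1+h_2-\xi_N,\qquad f_n=f_0+\xi_n,\qquad x_n=J^{-1}f_n\qquad(0\le n\le N).$$

Then $1\le\|f_n\|\le2$. Let $h=h_3$ in case (a) and $h=h_1-h_2$ in case (b). By (7), $x_n$ annihilates $h$ and $V_n:=\operatorname{span}\{e_1,\dots,e_n\}$, and $-1\le\langle x_n,e_1\rangle\le0$.

By the Hahn–Banach theorem and reflexivity, there is $u\in E$ of norm $M$ which acts on $W$ as $M$ times the $e_1$-coordinate. Define

$$Ax=\omega\big(\langle x-u,e_1\rangle h-\langle x-u,h\rangle e_1\big).$$

Its linear part is skew-symmetric, of norm at most $2\omega\|e_1\|\|h\|\le4\omega<L/2$. Compute $y_n,z_n,d_n$ from $x_n$ as in (9), with $C=E$. Then

$$Jy_n=f_n+\sigma_nh,\qquad \mu M\omega\le\sigma_n\le2\mu M\omega.$$

For small $\omega$ we have $\sigma_n\le\frac12$ and $1\le\|y_n\|\le3$. By (7), the number $\Delta_n:=\langle x_n-y_n,Jx_n-Jy_n\rangle$ equals

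$$\|y_n\|^{2-q}\sigma_n^q\ \ \text{in case (a)},\qquad \|y_n\|^{2-q}\sigma_n\big((1+\sigma_n)^{q-1}-(1-\sigma_n)^{q-1}\big)\ \ \text{in case (b)}.$$

So $\Delta_n$ lies between two constant multiples of $\omega^s$. Lemmas 4 and 6 give a constant $K_1$ with

$$c_*d_n\le\phi(u,x_n)-\phi(u,z_n)<K_1\omega^s.\tag{13}$$

Also $\langle y_n,e_1\rangle\le0$, so $\|Ay_n\|\ge M\omega$. Hence, for a constant $\kappa_1\in(0,1]$,

$$\|Ay_n\|>\kappa_1\omega\ \ \text{in case (a)},\qquad \frac{\Delta_n}{\|Jx_n-Jy_n\|}>\kappa_1\omega\ \ \text{in case (b)}.\tag{14}$$

The last quotient is a lower bound for $\rho_n$.

**Step 2:** We choose $N$.

Put $\kappa_2=1/(q2^q)$. Lemma 8(i) and $\|f_n\|\le2$ give $\|f_n\|^2-\|f_n+g_n\|^2>\kappa_2/N$. Set

$$N=\left\lfloor\frac{\min\{K_1^{-q},\ \kappa_2c_*/K_1\}}{c\,\omega^s+\omega^{sq}}\right\rfloor,$$

which is at least $2$ for small $\omega$. Then $K_1\omega^s\le N^{-1/q}$ and, by (13), $\alpha cd_n\le\kappa_2/N$. For $n<N$, Lemma 8 and (13) now yield

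$$\|f_n+g_n\|^2<\|f_n\|^2-\alpha cd_n<\|f_n+3g_n\|^2,\tag{15}$$

$$\phi\big(u,J^{-1}(f_n+tg_n)\big)<\phi(u,z_n)\qquad(1\le t\le3/\alpha).\tag{16}$$

**Step 3:** We define $U$ and identify the run.

By (15), there is $t_n\in(1,3)$ with $\|f_n+t_ng_n\|^2=\|f_n\|^2-\alpha cd_n$. The points $z_n$ are distinct by Lemma 6. By (16) and Lemma 7, there is a continuous relatively nonexpansive $U$ with $F(U)=\{u\}$ and

$$JUz_n=f_n+(t_n/\alpha)g_n\qquad(n<N).$$

Then $\Omega=\{u\}$ and $Jw_n=f_n+t_ng_n$. The choice of $t_n$ cancels the constant term in the inequality defining $H_n$, so

$$H_n=\{v:\langle v,g_n\rangle\ge0\}.$$

We have $g_n\in V_{n+1}$, $\xi_n\in V_n$ and $\xi_{n+1}=g_n+(1-\beta/2)\xi_n$. As $x_j$ annihilates $V_j$, all the conditions (11) hold. So $x_0,\dots,x_N$ are the iterates of both forms.

**Step 4:** We remove the isometry assumption and normalize.

Fix $\omega$, $c$ and $N$. There are norms $\|\cdot\|_{(k)}$ on $W$, each making $W$ isometric to a subspace of $E^*$, which converge to the $\ell_q$ norm uniformly on bounded sets. They are smooth and strictly convex.

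For each $k$, keep $f_0$ and $h$, and let $f_n$ be the point of least norm in $f_0+V_n$. Then $x_n=J^{-1}f_n$ still annihilates $V_n$. Put $\xi_n=f_n-f_0$ and $g_n=\xi_{n+1}-(1-\beta/2)\xi_n$. Let $u$ be a norm-preserving extension of the same functional on $W$, and define $A,y_n,z_n,d_n$ as before.

As $k\to\infty$, the vectors $f_n$ converge to those of Step 1, by uniqueness of the $\ell_q$ minimizer. For $f,g\in W$, the number $\langle J^{-1}f,g\rangle$ is a directional derivative of $\frac12\|\cdot\|_{(k)}^2$. By Lemma 2, the vectors $Jy_n,Jz_n\in W$ and all the quantities in (14)–(16) therefore converge to their former values, uniformly in $t$.

Those inequalities are strict, so they hold for large $k$. For large $k$ we also have distinct $f_n$, $2\omega\|e_1\|\|h\|<L/2$ and $\|x_0\|,\|u\|\le2M$. Step 3 then applies without change.

Finally, scale by $1/(2M)$ and take $\omega=2M\varepsilon/\kappa_1$. By (14), the relevant residual exceeds $\varepsilon$ for $n\le N-1$, and $N-1\ge\kappa/(c\varepsilon^s+\varepsilon^{sq})$. □

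**Corollary 1.** *Let $1<p\le2$ and $q=p/(p-1)$. Let $E$ be an infinite-dimensional $L_p$ space or the Schatten class $S_p$. For either form of (9), the supremum over normalized problems of the first index with $r_n\le\varepsilon$ lies between two constant multiples of $1/(c\varepsilon^q+\varepsilon^{q^2})$. For $\rho_n\le\varepsilon$ the same holds with $1/(c\varepsilon^2+\varepsilon^{2q})$. The constants are independent of $\varepsilon\in(0,\varepsilon_0]$ and $c\in[0,c_*]$.*

*Proof.* These spaces are 2-uniformly convex and have $q$-uniformly convex duals (see [2]). The duals contain $\ell_q$ isometrically, through disjointly supported functions or diagonal operators. Apply Theorems 1 and 2. □

By Dvoretzky's theorem [7], $\ell_2$ is finitely representable in every infinite-dimensional Banach space. So, for $c=0$, Theorem 2 gives a lower bound of order $\varepsilon^{-4}$ in every infinite-dimensional space covered by [14].

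The problems in Theorem 2 depend on $\varepsilon$. For the shrinking form with $c=0$, a single problem attains the exponent $q^2$.

**Theorem 3.** *Let $E=\ell_p$, $1<p\le2$, and $q=p/(p-1)$. There is a normalized problem, with $C=E$, $A$ affine and $U$ continuous, for which the shrinking form of (9) with $c=0$ gives*

$$r_n\ge\frac{\kappa}{(n+2)^{1/q^2}\log(n+2)}\qquad\forall\,n\ge0.$$

*In particular, $\sum r_n^t=\infty$ for $0<t<q^2$. On the same problem, every $c\in(0,c_*]$ gives $\sum r_n^q<\infty$.*

*Proof.* **Step 1:** We define $x_0$, $u$ and $A$.

Divide the coordinate vectors of $\ell_q$ into $h_0,h_1,h_2,\dots$ and a sequence of blocks. The $k$-th block, $k\ge1$, has length $2^k$, size $R_k=1/k$ and vectors $e_{k,j}$, $\xi_{k,i}$, $g_{k,i}$ as in (8). Put

$$\delta_k=R_k^q\,2^{-k/q},\qquad Jx_0=h_0-\sum_{k\ge1}\xi_{k,2^k}.$$

Let $u$ have coordinate $MR_k^{q-1}$ at each $e_{k,1}$, and coordinate $0$ at all other places except $h_0$. Both vectors are well defined, since $\sum R_k^q<\infty$. By the intermediate value theorem, we can choose the $h_0$-coordinate of $u$ so that the $h_0$-coordinate of $Ju$ is $1$.

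For a small $\omega>0$, put $\omega_k=\omega\delta_k^{1/q}R_k^{1-q}$ and

$$Ax=\sum_{k\ge1}\omega_k\big(\langle x-u,e_{k,1}\rangle h_k-\langle x-u,h_k\rangle e_{k,1}\big).$$

As $\sum\omega_k\le K\omega$, Lemma 6 applies when $\omega$ is small.

**Step 2:** We prescribe points $u_n$, to be used in place of $Uz_n$ in (9).

The run is divided into stages $k=1,2,\dots$. Let $P_k$ be the coordinate projection onto the first $k-1$ blocks. In stage $k$, put $\tau_n=\|P_k(x_n-u)\|$ and make one of two moves.

- If $\tau_n^2>\delta_k$, make an *auxiliary move*. Let $u_n$ be the generalized projection of $x_n$ onto $\{v:P_kv=P_ku\}$. By Lemma 1, $Ju_n-Jx_n$ is supported in the first $k-1$ blocks, and so is the normal of $H_n$.
- If $\tau_n^2\le\delta_k$, make a *block move*. Let $i$ be the number of block moves already made in this stage. Choose $t\in(1,3)$ with $\|Jx_n+tg_{k,i}\|=\|x_n\|$, and put $Ju_n=Jx_n+(t/\alpha)g_{k,i}$. Then $H_n=\{v:\langle v,g_{k,i}\rangle\ge0\}$.

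Stage $k$ ends after $2^k$ block moves. We prove by induction that each move is possible and that

$$\phi(u,u_n)<\phi(u,z_n).\tag{17}$$

By Lemma 4 and convexity, (17) implies $u\in H_n$, so the run continues.

Suppose that we are in stage $k$, after $i$ block moves. We claim that

$$Jx_n=Jx_0+\xi_{k,i}\quad\text{outside the first }k-1\text{ blocks.}\tag{18}$$

Let $G$ be the intersection of those earlier half-spaces whose normals are supported in the first $k-1$ blocks. Then $x_n=\Pi_Dx_0$, where

$$D=\{v\in G:\langle v,g_{k,l}\rangle\ge0\text{ for }l<i\}.$$

Put $\tilde x=\Pi_GJ^{-1}(Jx_0+\xi_{k,i})$. Since $G$ does not restrict the other coordinates, Lemma 1 shows that $\tilde x$ satisfies (18). Hence $\tilde x$ annihilates $e_{k,1},\dots,e_{k,i}$ and belongs to $D$. For $v\in D$,

$$\langle v-\tilde x,J\tilde x-Jx_0\rangle=\langle v-\tilde x,J\tilde x-Jx_0-\xi_{k,i}\rangle+\langle v,\xi_{k,i}\rangle\ge0,$$

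because $\xi_{k,i}$ is a nonnegative combination of the $g_{k,l}$, $l<i$. Thus $x_n=\tilde x$, which proves (18).

By (18) and (7), $\|x_n\|\ge1$, the point $x_n$ annihilates $h_1,h_2,\dots$, and $-R_j^{q-1}\le\langle x_n,e_{j,1}\rangle\le0$ for $j\ge k$. Also $c_1\tau_n^2\le\phi(u,x_n)\le\phi(u,x_0)\le K$. So $Ax_n$ is supported on $h_1,h_2,\dots$, and

$$\|Ax_n\|^q\le\tau_n^q\sum_{j<k}\omega_j^q+(M+1)^q\omega^q\sum_{j\ge k}\delta_j\le K\omega^q(\tau_n^2+\delta_k).$$

Here $K$ is independent of $\omega$, $n$ and $k$. Since $\|y_n\|\ge1$, Lemma 6 and (7) show that we can fix $\omega$ in advance so that

$$\phi(u,x_n)-\phi(u,z_n)\le2\|y_n\|^{2-q}\|\mu Ax_n\|^q<c_1\max\{\tau_n^2,\delta_k\}.$$

In an auxiliary move, Lemma 1 and (6) give $\phi(u,x_n)-\phi(u,u_n)\ge c_1\tau_n^2$. In a block move, (18) allows us to apply Lemma 8. It shows that $t$ exists and that $\phi(u,x_n)-\phi(u,u_n)\ge\delta_k$. In both cases (17) follows.

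**Step 3:** We construct $U$.

For $j>n$ we have $c_1\|x_j-x_n\|^2\le\phi(x_j,x_0)-\phi(x_n,x_0)$, and $\phi(x_j,x_0)\le\phi(u,x_0)$. Hence $x_n$ converges to some $x^*$. From $\phi(x_{n+1},w_n)\le\phi(x_{n+1},x_n)\to0$ we get $w_n\to x^*$, and then $u_n\to x^*$. An auxiliary move in stage $k$ has $\|u_n-x_n\|\ge\tau_n>\sqrt{\delta_k}$. Therefore every stage ends.

At block moves $\tau_n^2\le\delta_k$, and $\delta_k\to0$. So $x^*$ and $u$ agree on every block. Both vanish at $h_1,h_2,\dots$, while $Jx^*$ and $Ju$ agree at $h_0$. Hence $\langle x^*-u,Jx^*-Ju\rangle=0$, so $x^*=u$ and $z_n\to u$.

By (17) and Lemma 4, $u_n\ne x_n$. Thus $w_n\neq x_n$ and $x_n\notin H_n$. So the $x_n$ are distinct, and by Lemma 6 so are the $z_n$. Lemma 7 provides $U$ with $Uz_n=u_n$ for all $n$.

**Step 4:** We estimate the residual.

If $n$ belongs to stage $k$, then $2^k\le n+2$. The vectors $Jy_n$ and $Jx_n$ have the same nonpositive coordinate at $e_{k,1}$. The $h_k$-coordinate of $Ay_n$ therefore gives

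$$r_n\ge\omega_kMR_k^{q-1}=M\omega\,k^{-1}2^{-k/q^2}.$$

Scaling gives the stated bound for a normalized problem. The assertion about $c>0$ follows from Theorem 1. □

## 4. APPLICATION

The maps supplied by Lemma 7 need not be nonexpansive, so a separate example is required for algorithm (2). We use Remark 1(c) to obtain one in which $U$ is linear and fixed in advance. Extending finitely many values of an inverse strongly monotone operator by Lemma 3 is a known technique [20]. It was used in [8] to show that $x\mapsto A(x-\mu Ax)$ need not inherit inverse strong monotonicity, an effect on which our example also depends.

**Theorem 4.** *Let $E$ be a Hilbert space, with $c_1=1$. Let $U$ be the orthogonal projection onto a closed subspace $X$ of infinite dimension and infinite codimension. For $0<\varepsilon\le\varepsilon_0$ there is a normalized problem with this $U$, with $C=E$, and with $A$ $\frac1L$-inverse strongly monotone, for which both forms of (9) with $c=0$ give*

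$$\min\{r_n,\ \rho_n,\ \|z_n-Uz_n\|\}>\varepsilon\qquad\forall\,n\le\kappa\varepsilon^{-4}.$$

*Proof.* Fix the constants

$$\eta=\frac{\mu L}4,\qquad\zeta=\frac{\alpha\eta}2,\qquad\lambda=\frac{\zeta^2}2,\qquad\Lambda^2=\frac{\alpha}{\lambda(2-\alpha\lambda)}\le\frac1\lambda.$$

For an integer $m$, define positive numbers $\theta,\nu,\omega,\sigma$ by

$$\theta=\frac2{\alpha(1+\zeta)m},\qquad\nu=\frac{2\theta}{\eta^2},\qquad\omega^2=\eta\nu,\qquad\sigma^2=\frac{11\nu}\eta.$$

Take $m$ so large that $\theta\le\lambda$ and $\nu\le\eta$. Put $N=m+\lfloor1/(2\Lambda^2\theta^2)\rfloor$. Choose orthonormal vectors $e,e_m,e_{m+1},\dots$ in $X$ and $h,\hat e_m,\hat e_{m+1},\dots$ in $X^\perp$.

**Step 1:** We define the iterates.

Put $x_n=(n/m)e$ for $n\le m$. For $m\le n<N$ put $b_n=\Lambda\theta\|x_n\|$ and $x_{n+1}=x_n+b_ne_n$. Write

$$Y_n=\sum_{m\le j<n}b_je_j,\qquad\hat Y_n=\sum_{m\le j<n}b_j\hat e_j,$$

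so that $x_n=\min\{n/m,1\}e+Y_n$. For $m\le n\le N$ we have $\|x_n\|^2=(1+\Lambda^2\theta^2)^{n-m}\in[1,2]$, and hence $\|Y_n\|\le1$. For $n<N$ set

$$g_n=\theta(e+Y_n)+\pi_n,\qquad\pi_n=\begin{cases}\zeta\theta e,&n<m,\\ \lambda b_ne_n,&n\ge m.\end{cases}$$

Then $\|\pi_n\|\le\zeta\theta$. The choices of $\theta$ and $\Lambda$ give

$$\langle x_{n+1}-x_n,g_n\rangle=\tfrac\alpha2\|g_n\|^2.\tag{19}$$

**Step 2:** We define the operator.

For $n<N$ prescribe the following values of $B=\mu A$:

$$\begin{aligned}Bx_n&=-\theta e+\nu Y_n-\sigma h-\omega\hat Y_n,\qquad y_n:=x_n-Bx_n,\\ By_n&=-g_n-(1-\eta)\sigma h+\eta\omega\hat Y_n.\end{aligned}$$

Also put $Bu=0$ at $u=M_0e$, where $M_0\ge1$ is chosen below. We verify that all pairs of these points satisfy

$$\|Bv-Bv'\|^2\le4\eta\langle v-v',Bv-Bv'\rangle.\tag{20}$$

Write $\ell=\|Y_j-Y_n\|^2$.

• *The pair $x_n,x_j$.* The inner product is $\nu\ell$. The squared norm is $(\nu^2+\omega^2)\ell\le2\eta\nu\ell$.

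• *The pair $y_n,y_j$ with $n<j$.* Put $I=\langle y_j-y_n,\pi_n-\pi_j\rangle$. Since $\eta\omega^2=2\theta$, the inner product is

$$(\eta\omega^2-\theta(1-\nu))\ell+I\ge\theta\ell+I.$$

The squared norm is at most

$$(\eta^2\omega^2+2\theta^2)\ell+2\|\pi_n-\pi_j\|^2\le4\eta\theta\ell+2\|\pi_n-\pi_j\|^2.$$

It remains to show that $\|\pi_n-\pi_j\|^2\le2\eta I$. If $j<m$, both sides vanish. If $n<m\le j$, then $I\ge\zeta\theta/m\ge\alpha\zeta\theta^2/2$, and $\|\pi_n-\pi_j\|^2\le2\zeta^2\theta^2=\eta\alpha\zeta\theta^2$. If $m\le n$, then $I=(1-\nu)\lambda b_n^2\ge\lambda b_n^2/2$, and $\|\pi_n-\pi_j\|^2\le3\lambda^2b_n^2\le\eta\lambda b_n^2$.

• *The pair $x_n,y_j$.* We have

$$By_j-Bx_n=\eta\sigma h+\omega(\eta\hat Y_j+\hat Y_n)+a,\qquad y_j-x_n=\sigma h+\omega\hat Y_j+a',$$

where $a,a'\in X$, $\|a\|\le2\theta+\nu\le2\nu$ and $\|a'\|\le3$. As $\langle\hat Y_n,\hat Y_j\rangle\ge0$, the inner product is at least $\eta\sigma^2-6\nu=5\nu$. The squared norm is at most $\eta^2\sigma^2+4\omega^2+4\nu^2\le19\eta\nu$.

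• *The pair $v,u$ with $v=x_n$ or $v=y_n$.* The components of $v$ and $Bv$ in $X$ have norms at most $K$ and $K\theta$. Their components in $X^\perp$ have norm at most $K\sqrt\theta$. Also $\langle e,Bv\rangle\le-\theta$. Hence $\|Bv\|^2\le K\theta$ and $\langle v-u,Bv\rangle\ge(M_0-K)\theta$. So (20) holds for a large $M_0$ independent of $m$.

Inequality (20) says that $v\mapsto v-Bv/(2\eta)$ is nonexpansive on the prescribed points. By Lemma 3, $B$ extends to $E$ with (20) preserved. Thus $A=B/\mu$ is $\frac1L$-inverse strongly monotone, and $u\in\Omega$.

**Step 3:** We identify the run.

We have $Uz_n=U(x_n-By_n)=x_n+g_n$, so $w_n=x_n+\alpha g_n$. By (19), $H_n=\{v:\langle v-x_{n+1},g_n\rangle\ge0\}$, and this set contains $x_j$ for $j>n$. For $n<m$, the point $x_{n+1}$ is a positive multiple of $g_n$. For $n\ge m$,

$$x_{n+1}=\lambda^{-1}g_n+(1-\theta/\lambda)x_n,\qquad\langle x_{n+1}-x_n,x_n\rangle=0.$$

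Since $x_0=0$, the conditions (11) hold.

The components along $h$ show that $\rho_n$, $\mu r_n$ and $\|z_n-Uz_n\|$ are at least $\sigma/2$ for $n<N$. Now $\sigma$ is a constant multiple of $m^{-1/2}$, and $N\ge\kappa m^2$. Scale by $1/M_0$, which leaves $U$ unchanged, and take for $m$ the integer part of a sufficiently small constant multiple of $\varepsilon^{-2}$. □

**Corollary 2.** *In an infinite-dimensional Hilbert space, consider algorithm (2) on normalized problems with $U$ nonexpansive. The worst-case number of iterations needed to reach $r_n\le\varepsilon$, or $\rho_n\le\varepsilon$, has exact order $\varepsilon^{-4}$.*

*Proof.* Lemma 4 covers the projection onto $C$ in (2), so the proof of Theorem 1 applies with $q=2$ and $c=0$. When $C=E$, algorithm (2) is the CQ form of (9), and Theorem 4 gives the lower bound. □

## 5. NUMERICAL ILLUSTRATION

Table 1 evaluates the exponents of Corollary 1. An entry $t$ means that the worst-case number of iterations has exact order $\varepsilon^{-t}$.

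Table 1. Exponents with and without the correction term

| Space | $r_n$, $c=c_*$ | $r_n$, $c=0$ | $\rho_n$, $c=c_*$ | $\rho_n$, $c=0$ |
|---|---|---|---|---|
| $L_2$ | 2 | 4 | 2 | 4 |
| $L_{3/2}$ | 3 | 9 | 2 | 6 |
| $L_{4/3}$ | 4 | 16 | 2 | 8 |
| $L_{11/10}$ | 11 | 121 | 2 | 22 |

**Remark 2.** The loss in our examples comes from combining the two problems. If $C=E$ and $U$ is the identity, then $\|Jx_n-Jw_n\|=\alpha\mu r_n$. The proof of Theorem 1 then gives $\sum r_n^q\le K$ even for $c=0$.

## 6. CONCLUDING REMARKS

In infinite-dimensional $L_p$, $1<p\le2$, the algorithm of [14] reaches $r_n\le\varepsilon$ in $O(\varepsilon^{-q})$ iterations and $\rho_n\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations, and neither exponent can be lowered. Its correction term needs no further evaluation of $A$ or $U$, yet deleting it raises the exponents to $q^2$ and $2q$. Keeping all earlier half-spaces does not make up for the loss.

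These results concern constant parameters, and the lower bounds use unboundedly many dimensions. For $p<2$, the map $U$ in our examples is continuous and relatively nonexpansive. We have not determined whether the exponent $q^2$ persists there when $U$ is required to be a generalized projection or a resolvent.
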